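\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\LAM}{L_{\rm AM}}
\newcommand{\LQM}{L_{\rm QM}}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rms}[1]{\left\|#1\right\|_{\rm rms}}
\newcommand{\avein}{\frac{1}{n}\sum_{i=1}^n}
\newcommand{\algname}[1]{\textsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Error Feedback Unweighted: From the Triangle Inequality\\ to the Arithmetic Mean of Smoothness Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

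\begin{document}
\maketitle

\begin{abstract}
Error feedback makes distributed gradient methods converge when their messages are compressed by a biased operator such as Top$K$. For the \algname{EF21} method on smooth nonconvex problems, \citet{Reloaded} showed that the quadratic mean of the clients' smoothness constants in the complexity bound can be replaced by their arithmetic mean. Their proof tracks a smoothness-weighted sum of squared errors. We give a short, self-contained proof of this theorem that needs no weights and no auxiliary parameter to optimize. The idea is to average the clients' root-mean-square errors first and to square afterwards. The triangle inequality then produces the arithmetic mean, and the stepsize condition turns the error recursion into a convex combination. The assumptions, stepsize range and constants are unchanged, and the initialization term is never larger. The theorems of the same paper on weighted \algname{EF21} and on client cloning follow by substitution.
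\end{abstract}

\tableofcontents

\section{Introduction}

Machine learning models are often trained on data held by many machines, either because the data is too large for one machine or because its owners cannot share it. Training then amounts to solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\left\{f(x)\eqdef\avein f_i(x)\right\},
\end{equation}
where only client $i\in[n]\eqdef\{1,\dots,n\}$ has access to the loss $f_i$. Gradient descent asks each client to send a vector in $\R^d$ to a server in every round. When $d$ is large these messages can dominate the cost, so one compresses them, and the task of the theory is to say how many rounds are then needed.

\subsection{Contractive compression and error feedback}

We work with the following standard class of operators.

\begin{definition}[Contractive compressors]
For $\alpha\in(0,1]$, the class $\mathbb{C}(\alpha)$ consists of the possibly random maps $\cC:\R^d\to\R^d$ with
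\begin{equation}\label{eq:contractive}
\Exp{\norm{\cC(v)-v}^2}\le(1-\alpha)\norm{v}^2\qquad\text{for all }v\in\R^d.
\end{equation}
\end{definition}

For instance, Top$K$, which keeps $K$ coordinates of largest magnitude, lies in $\mathbb{C}(K/d)$. As in \citet{Reloaded}, the rates are expressed through
\begin{equation}\label{eq:constants}
\theta\eqdef1-\sqrt{1-\alpha},\qquad
\xi\eqdef\frac{1-\theta}{\theta}=\frac{1+\sqrt{1-\alpha}}{\alpha}-1.
\end{equation}

Such compressors may be biased, and error feedback \citep{Seide} is the usual remedy. We study the version called \algname{EF21} (Algorithm~\ref{alg:EF21}), due to \citet{EF21}. Their analysis reaches $\Exp{\|\nabla f(\hat x^T)\|^2}\le\varepsilon$ after $T=\mathcal{O}((L+\LQM\xi)/\varepsilon)$ rounds, and \citet{Reloaded} improved this to $T=\mathcal{O}((L+\LAM\xi)/\varepsilon)$. Here $L$ and $L_i$ are the smoothness constants of $f$ and $f_i$, and
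\[
\LAM\eqdef\avein L_i\;\le\;\LQM\eqdef\Big(\avein L_i^2\Big)^{1/2}.
\]
Both analyses rest on a recursion for the \emph{squared} error of each client. Squared errors also underlie the tight rates of \citet{Tight}, which concern strongly convex $f_i$. When the constants differ across clients, the rate proved there involves their arithmetic means, but requires a deterministic, additive and positively homogeneous compressor.

The work closest to ours in technique is that of \citet{Normalized}. They analyze a \emph{normalized} variant of \algname{EF21} through the average of the \emph{unsquared} errors, which contracts in expectation by the factor $\sqrt{1-\alpha}$ under compression. The idea of averaging unsquared errors is thus not ours. In their method, however, the length of each step is prescribed, and the conclusion is a bound on the first moment of the gradient norm. \citet{Muon}, who extend error feedback to non-Euclidean norms, report that an approach through first powers did not recover the guarantees of \algname{EF21}, and their theorem for unnormalized steps is stated with the quadratic mean. We know of no earlier derivation of the theorem of \citet{Reloaded} from an unsquared recursion.

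\begin{algorithm}[t]
\caption{\algname{EF21} \citep{EF21}}\label{alg:EF21}
\begin{algorithmic}[1]
\STATE \textbf{Input:} vectors $x^0,g_1^0,\dots,g_n^0\in\R^d$; stepsize $\gamma>0$; horizon $T\ge1$
\FOR{$t=0,\dots,T-1$}
\STATE Server: form $g^t=\avein g_i^t$ and broadcast $x^{t+1}=x^t-\gamma g^t$
\STATE Each client $i$: send $u_i^t=\cC_i^t(\nabla f_i(x^{t+1})-g_i^t)$
\STATE Both sides: set $g_i^{t+1}=g_i^t+u_i^t$
\ENDFOR
\STATE \textbf{Output:} $\hat x^T=x^\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$ and independent of the run
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}

Our hypotheses are those of \citet{Reloaded}.

\begin{assumption}\label{as:L}
The gradient of $f$ is Lipschitz with constant $L>0$.
\end{assumption}

\begin{assumption}\label{as:Li}
For each $i\in[n]$, the gradient of $f_i$ is Lipschitz with constant $L_i>0$.
\end{assumption}

\begin{assumption}\label{as:lower}
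The function $f$ is bounded below by a number $f^*\in\R$.
\end{assumption}

As usual, $\cC_i^t\in\mathbb{C}(\alpha)$ means that \eqref{eq:contractive} holds conditionally on everything generated before the compressions of round $t$. The compressors of different clients may be dependent. By induction on $t$, Assumption~\ref{as:Li} and \eqref{eq:contractive} make every $x^t$ and $g_i^t$ square integrable. Since $f$ grows at most quadratically, all expectations below are finite.

\subsection{Summary of contributions}

We give a new proof of the main result of \citet{Reloaded}, their Theorem~4 (``New theory for \algname{EF21}''). It appears here, in a slightly stronger form, as Theorem~\ref{thm:main}. The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}. It dispenses with three parts of the earlier argument:
\begin{itemize}
\item[i)] \emph{The weights.} The earlier proof puts weights $w_i\propto L_i$ into its Lyapunov function and proves a weighted contraction lemma and a weighted aggregation lemma. We use a plain average, for which both facts come from the triangle inequality.
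\item[ii)] \emph{The free parameter.} The earlier proof applies Young's inequality with a parameter $s$, carries two functions of $s$ through the analysis, and then quotes a lemma of \citet{EF21} that minimizes their ratio. We get the same constants from one use of the convexity of $u\mapsto u^2$.
\item[iii)] \emph{The stepsize lemma.} The earlier proof arrives at a quadratic inequality in $\gamma$ and quotes a second lemma to satisfy it. We insert the stepsize condition directly into the error recursion.
\end{itemize}

The other two forms of the result, Theorems~2 and~3 of \citet{Reloaded}, need no separate convergence analysis (Section~\ref{sec:variants}). The same argument gives their linear rate under the Polyak--\L{}ojasiewicz condition (Appendix~\ref{app:PL}). We do not revisit their extensions to stochastic gradients, partial participation and rare features.

\section{EF21 Unweighted: The Argument in Three Steps}

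We first explain what the weights do, then show how to do without them, and finally return to the weighted and cloned methods.

\subsection{Step 1: Locating the inequality that calls for weights}

For a random vector $X$, let $\rms{X}\eqdef(\mathbb{E}\norm{X}^2)^{1/2}$. This is the $L^2$ norm, so it satisfies the triangle inequality. Define the error of client $i$ and the \emph{average error} by
\begin{equation}\label{eq:error}
r_i^t\eqdef g_i^t-\nabla f_i(x^t),\qquad e_t\eqdef\avein\rms{r_i^t}.
\end{equation}
Note that $e_t$ is a deterministic number. For any positive weights $w_1,\dots,w_n$ that sum to one, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
e_t^2=\Big(\sum_{i=1}^n\sqrt{w_i}\cdot\frac{\rms{r_i^t}}{n\sqrt{w_i}}\Big)^2\le\Exp{G^t},
\qquad\text{where}\quad G^t\eqdef\frac1{n^2}\sum_{i=1}^n\frac{\norm{r_i^t}^2}{w_i}.
\end{equation}
\citet{EF21} track $G^t$ with $w_i=1/n$, and \citet{Reloaded} track it with $w_i=L_i/\sum_jL_j$.

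\begin{example}\label{ex:one}
Suppose that $\|r_1^0\|=1$ and that all other clients start with exact gradients. The squared error of the server, $\|g^0-\nabla f(x^0)\|^2$, equals $1/n^2$, and so does $e_0^2$. The quantity $G^0$ is larger by the factor $1/w_1$. This factor is $n$ for uniform weights and $\sum_jL_j/L_1$ for smoothness weights.
\end{example}

Equality holds in \eqref{eq:CS} when the errors $\rms{r_i^t}$ are proportional to the weights. A step of length $\ell$ changes the gradient of client $i$ by at most $L_i\ell$, so the choice $w_i\propto L_i$ makes \eqref{eq:CS} exact on these worst-case changes. If we track $e_t$ itself, there is no loss for the weights to repair.

\subsection{Step 2: From averaging squares to squaring an average}

In the norm $\rms{\cdot}$, condition \eqref{eq:contractive} says that compression multiplies the error by at most $1-\theta$. Together with the triangle inequality, this gives a bound for each client that is linear in $L_i$. Averaging these bounds yields (Lemma~\ref{lem:error})
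\[
e_{t+1}\le(1-\theta)\,e_t+\theta\cdot\gamma\LAM\xi\rms{g^t}.
\]
The right-hand side is a convex combination, so we can square it term by term. This is Young's inequality at its best parameter, but the parameter no longer has to be found. It matters that we use root-mean-square errors. For random compressors, the first moments used for normalized methods do not control the second moment of the server's error, which the theorem requires.

\begin{theorem}[Theory for \algname{EF21}]\label{thm:main}
Under Assumptions~\ref{as:L}--\ref{as:lower}, run Algorithm~\ref{alg:EF21} with compressors $\cC_i^t\in\mathbb{C}(\alpha)$ and stepsize
\begin{equation}\label{eq:stepsize}
0<\gamma\le\frac{1}{L+\LAM\xi}.
\end{equation}
Then, for every $T\ge1$,
\begin{equation}\label{eq:rate}
\Exp{\norm{\nabla f(\hat x^T)}^2}\le\frac{2(f(x^0)-f^*)}{\gamma T}+\frac{e_0^2}{\theta T},
\qquad e_0=\avein\norm{g_i^0-\nabla f_i(x^0)}.
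\end{equation}
In particular, the bound holds with $G^0$ in place of $e_0^2$, for any positive weights that sum to one.
\end{theorem}

With $w_i=L_i/\sum_jL_j$, the last sentence is Theorem~4 of \citet{Reloaded}. Example~\ref{ex:one} shows that $e_0^2$ can be smaller than their $G^0$ by an arbitrarily large factor.

\subsection{Step 3: From plain EF21 back to weighting and cloning}\label{sec:variants}

\citet{Reloaded} also reach the arithmetic mean through two modifications of the method. The first, \algname{EF21-W}, takes positive weights that sum to one and iterates
\begin{equation}\label{eq:EF21W}
x^{t+1}=x^t-\gamma\sum_{i=1}^nw_ig_i^t,\qquad
g_i^{t+1}=g_i^t+\cC_i^t\Big(\frac{\nabla f_i(x^{t+1})}{nw_i}-g_i^t\Big).
\end{equation}
The second, \emph{cloning}, replaces client $i$ by $N_i\ge1$ clients, each holding $f_{ij}\eqdef\frac{N}{nN_i}f_i$, where $N\eqdef\sum_iN_i$. It then runs Algorithm~\ref{alg:EF21} on these $N$ clients. Both are instances of \algname{EF21} with the same $f$, $\alpha$ and $\LAM$, so Theorem~\ref{thm:main} covers them.

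\begin{theorem}[Theory for \algname{EF21-W} and for cloning]\label{thm:variants}
Suppose that Assumptions~\ref{as:L}--\ref{as:lower} and \eqref{eq:stepsize} hold, and that all compressors lie in $\mathbb{C}(\alpha)$. Then the bound in \eqref{eq:rate} holds
\begin{itemize}
\item[i)] for \algname{EF21-W} with any weights, with $\sum_iw_i\big\|g_i^0-\frac{1}{nw_i}\nabla f_i(x^0)\big\|^2$ in place of $e_0^2$;
\item[ii)] for cloning with any $N_1,\dots,N_n$, with $\frac1N\sum_{i,j}\|g_{ij}^0-\nabla f_{ij}(x^0)\|^2$ in place of $e_0^2$.
\end{itemize}
\end{theorem}

Part i) with $w_i=L_i/\sum_jL_j$ is Theorem~3 of \citet{Reloaded}. Part ii) with $N_i=\lceil L_i/\LAM\rceil$ contains their Theorem~2, which imposes the stronger condition $\gamma\le1/(L+\sqrt2\LAM\xi)$.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main} (Theory for EF21)}

The only fact from optimization that we quote is that Assumption~\ref{as:L} implies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\norm{y-x}^2$ for all $x,y\in\R^d$ \citep[Lemma~1.2.3]{Nesterov}. Recall that $r_i^t=g_i^t-\nabla f_i(x^t)$ and $e_t=\avein\rms{r_i^t}$.

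\subsection{A lemma}\label{app:lemma}

\begin{lemma}\label{lem:error}
Under Assumption~\ref{as:Li}, the iterates of Algorithm~\ref{alg:EF21} with $\cC_i^t\in\mathbb{C}(\alpha)$ satisfy
\[
\rms{g^t-\nabla f(x^t)}\le e_t
\qquad\text{and}\qquad
e_{t+1}\le(1-\theta)\left(e_t+\gamma\LAM\rms{g^t}\right).
\]
\end{lemma}

\begin{proof}
The first claim is the triangle inequality for $g^t-\nabla f(x^t)=\avein r_i^t$. For the second, note that $r_i^{t+1}=\cC_i^t(v)-v$, where $v=\nabla f_i(x^{t+1})-\nabla f_i(x^t)-r_i^t$. By \eqref{eq:contractive}, and then by the triangle inequality and Assumption~\ref{as:Li},
\begin{equation}\label{eq:client}
\rms{r_i^{t+1}}\le(1-\theta)\rms{v}\le(1-\theta)\left(\rms{r_i^t}+\gamma L_i\rms{g^t}\right).
\end{equation}
Now average over $i$.
\end{proof}

\subsection{Main result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c\eqdef1-\gamma L$. Condition \eqref{eq:stepsize} reads $(1-\theta)\gamma\LAM\le\theta c$; in particular, $0\le c\le1$. By Lemma~\ref{lem:error}, the convexity of the square, and $c^2\le c$,
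\begin{equation}\label{eq:square}
e_{t+1}^2\le\left((1-\theta)e_t+\theta c\rms{g^t}\right)^2\le(1-\theta)e_t^2+\theta c\rms{g^t}^2.
\end{equation}
Smoothness of $f$ and completing the square, as in \citet{PAGE}, give
\begin{equation}\label{eq:descent}
\begin{aligned}
\tfrac2\gamma\left(f(x^{t+1})-f(x^t)\right)
&\le-2\langle\nabla f(x^t),g^t\rangle+\gamma L\norm{g^t}^2\\
&=\norm{g^t-\nabla f(x^t)}^2-c\norm{g^t}^2-\norm{\nabla f(x^t)}^2.
\end{aligned}
\end{equation}
Take expectations, and apply the first claim of Lemma~\ref{lem:error} followed by \eqref{eq:square}:
\[
\Exp{\norm{\nabla f(x^t)}^2}+\tfrac2\gamma\,\Exp{f(x^{t+1})-f(x^t)}
\le e_t^2-c\rms{g^t}^2
\le\frac{e_t^2-e_{t+1}^2}{\theta}.
\]
Averaging over $t=0,\dots,T-1$ and using $f(x^T)\ge f^*$ and $e_T^2\ge0$ proves \eqref{eq:rate}. Finally, $e_0^2\le G^0$ by \eqref{eq:CS}.
\end{proof}

\subsection{Linear rate for Polyak--\L{}ojasiewicz functions}\label{app:PL}

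The same computation gives linear convergence under one more hypothesis.

\begin{assumption}\label{as:PL}
The function $f$ has a minimizer $x^*$, and for some $\mu>0$ we have $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f(x^*))$ for all $x\in\R^d$.
\end{assumption}

\begin{theorem}\label{thm:PL}
Under Assumptions~\ref{as:L}, \ref{as:Li} and~\ref{as:PL}, run Algorithm~\ref{alg:EF21} with $\cC_i^t\in\mathbb{C}(\alpha)$ and
\[
0<\gamma\le\min\left\{\frac1{L+\sqrt2\LAM\xi},\ \frac\theta{2\mu}\right\}.
\]
Then $\Psi_t\eqdef\Exp{f(x^t)-f(x^*)}+\frac\gamma\theta e_t^2$ satisfies $\Psi_T\le(1-\gamma\mu)^T\Psi_0$ for all $T\ge0$. The same holds if $e_t^2$ is replaced by $\Exp{G^t}$ with $w_i=L_i/\sum_jL_j$, which is the form given by \citet{Reloaded}.
\end{theorem}

\begin{proof}
Put $c\eqdef1-\gamma L\in[0,1]$ and $\delta_t\eqdef\Exp{f(x^t)-f(x^*)}$. Now $(1-\theta)\gamma\LAM\le\theta c/\sqrt2$, so \eqref{eq:square} improves to
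\[
e_{t+1}^2\le(1-\theta)e_t^2+\tfrac{\theta c}2\rms{g^t}^2.
\]
By \eqref{eq:descent}, Lemma~\ref{lem:error} and Assumption~\ref{as:PL},
\[
\delta_{t+1}\le(1-\gamma\mu)\delta_t+\tfrac\gamma2\left(e_t^2-c\rms{g^t}^2\right).
\]
Adding $\gamma/\theta$ times the first inequality to the second gives
\[
\Psi_{t+1}\le(1-\gamma\mu)\delta_t+\left(1-\tfrac\theta2\right)\tfrac\gamma\theta e_t^2\le(1-\gamma\mu)\Psi_t.
\]

This argument used only the two inequalities of Lemma~\ref{lem:error}, so for the last claim it suffices to verify them for $(\Exp{G^t})^{1/2}$ in place of $e_t$. The first follows from \eqref{eq:CS}. For the second, regard \eqref{eq:client} as a coordinatewise inequality in $\R^n$ and apply the norm $a\mapsto\frac1n(\sum_ia_i^2/w_i)^{1/2}$. This norm is monotone on nonnegative vectors, and its value at $(L_1,\dots,L_n)$ is $\LAM$.
\end{proof}

\section{Proof of Theorem~\ref{thm:variants} (Theory for EF21-W and for Cloning)}

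The change of variables in part i) is taken from \citet[Section~2.4]{Reloaded}, who use it for positively homogeneous compressors. Rescaling the compressor as well removes that restriction.

\begin{proof}
i) Set $h_i^t\eqdef nw_ig_i^t$ and $\widetilde\cC_i^t(v)\eqdef nw_i\,\cC_i^t(v/(nw_i))$. Applying \eqref{eq:contractive} at $v/(nw_i)$ shows that $\widetilde\cC_i^t\in\mathbb{C}(\alpha)$. In these variables, \eqref{eq:EF21W} becomes
\[
x^{t+1}=x^t-\gamma\,\avein h_i^t,\qquad
h_i^{t+1}=h_i^t+\widetilde\cC_i^t\left(\nabla f_i(x^{t+1})-h_i^t\right),
\]
which is Algorithm~\ref{alg:EF21}. Theorem~\ref{thm:main} therefore applies, with
\[
G^0=\frac1{n^2}\sum_{i=1}^n\frac{\norm{h_i^0-\nabla f_i(x^0)}^2}{w_i}
=\sum_{i=1}^nw_i\norm{g_i^0-\frac{\nabla f_i(x^0)}{nw_i}}^2.
\]

ii) The $N$ functions $f_{ij}$ have average $f$, and the arithmetic mean of their smoothness constants is
\[
\frac1N\sum_{i=1}^nN_i\cdot\frac{N}{nN_i}L_i=\LAM.
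\]
Apply Theorem~\ref{thm:main} to these $N$ clients, with all weights in $G^0$ equal to $1/N$.
\end{proof}

\end{document}
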